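# Gradient Descent Learns Relative Position in a NoPE Attention Head and Extrapolates It by a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder-only Transformer with no positional encoding (NoPE) can represent both absolute and relative position. Experiments suggest that training selects relative position, and that the trained model extrapolates only by a modest factor. We prove results of both kinds for one attention head trained by gradient descent on top of a fixed first layer. Training uses cross-entropy on inputs of distinct tokens and length at most $L$, with weight decay $L^{-a}$ for any fixed $a>10$. All results are asymptotic in $L$.

For the task of reading the token $k$ steps back, we allow any smooth position features that represent the task with a quadratic margin. The rescaled logits converge to a quadratic relative bias. Up to length $(2-o(1))L$, the correct key beats every other key, except possibly a bounded number at the start of the sequence. The factor 2 is optimal. For the simplest normalized features there are no exceptions, and failure occurs at a sharp threshold: about $2.136L$ for this task, $1.570L$ for copying and $1.727L$ for reversing. Adding one-hot absolute position embeddings only enlarges the model class, yet the first task then fails at length $L+k+1$.

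## 1 Introduction

Kazemnejad et al. (2023) found that Transformers trained without positional encoding often generalize to longer inputs better than those trained with it. They showed that causal attention can compute absolute position, and that a later layer can turn this into a relative encoding. Their attention measurements indicated that training produces the relative kind. The extrapolation was limited: their 1.3B NoPE model kept its perplexity at about 1.4 times the training context and had lost it by about 1.8 times.

Representability explains neither observation. It does not say which of the many solutions that fit the training lengths is learned, or where that solution stops working. We answer both questions for a head that reads the position signal constructed in their paper. The findings are as follows.

- **Training yields a relative bias.** For a fixed-offset task, the learned logits near the target are a parabola in the relative distance. Its limiting form is the same for all smooth features that represent the task, up to one scalar.
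- **This bias stays correct up to twice the training length.** The only earlier failure that can occur is capture by one of the first few tokens. The factor 2 cannot be improved.
- **The head also learns to copy and to reverse.** With normalized prefix averages as features, greedy decoding is exact on all strings up to an explicit multiple of $L$ and fails beyond it.
- **An absolute embedding can remove the extrapolation.** With one-hot positions appended, the fixed-offset head fails almost immediately after $L$.

The factor 2 comes from a reflection. At length $sL$, the distance between the peak of the logits and the target is asymptotically a quadratic polynomial in $s$. The loss is dominated by the longest training inputs, which forces a double root at $s=1$. The error is therefore $\alpha(1-s)^2$. Correctness on short inputs gives $|\alpha|\le 1/2$, and by symmetry the error stays below $1/2$ until $s=2$.

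## 2 Background: Position Without Positional Encoding

Suppose the first token, `<bos>`, carries a flag equal to 1 and all other tokens carry 0. A causal head with constant logits averages this flag and returns $1/t$ at position $t$ (Kazemnejad et al., 2023, Theorem 1). Feed-forward maps and normalization then supply the next layer with functions of $1/t$.

Normalization alone is already useful. It maps $(1,1/t)$ to the unit vector along $(t,1)$, as in the layer-norm hash of Merrill and Sabharwal (2024). The shift $t\mapsto t-k$ acts linearly on $(t,1)$. So a single query-key matrix can point at position $t-k$ at every length.

## 3 Training Setup

**Architecture.** The first layer is fixed and gives each position a query feature $\phi$ and a key feature $\psi$. The second layer has one causal softmax head with logits $\langle W\phi,\psi\rangle$. It outputs the attention-weighted mixture of the tokens in its context. The whole matrix $W$ is trained.

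**Length generalization setup.** Each training query has a target position, and its label is the token there. Training inputs have distinct tokens, so the cross-entropy of a query is minus the logarithm of the attention on its target. Let $\mathcal L(W)$ be the mean over all training queries. With $\|\cdot\|$ the Frobenius norm, the objective is

$$\mathcal R(W)=\mathcal L(W)+\tfrac\lambda2\|W\|^2,\qquad \lambda=L^{-a},\quad a>10\text{ fixed}.$$

The *trained head* is the result of gradient descent from zero, with a small constant step size and at least $CL^a\log L$ steps for a large constant $C$. The results also hold with high probability after polynomially many steps of SGD (Appendix A.1).

**Offset task.** Fix $k\ge1$. The query at position $t$ has target $t-k$, and training uses $k<t\le L$. The features are $\phi(1/t)$ and $\psi(1/j)$, where $\phi,\psi$ are vector-valued $C^4$ functions on $[0,1]$. Write

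$$F_W(u,v)=\langle W\phi(u),\psi(v)\rangle,$$

and let $p_t(j)$ be the attention from $t$ to $j$.

The features *represent the offset* if some matrix $W^*$ satisfies

$$F_{W^*}\!\left(\tfrac1t,\tfrac1{t-k}\right)-F_{W^*}\!\left(\tfrac1t,\tfrac1j\right)\ge\left(\tfrac1j-\tfrac1{t-k}\right)^2\qquad\text{for all }t>k,\ 1\le j\le t.$$

This holds whenever the span of $\phi$ approximates $1,u$ and the span of $\psi$ approximates $v,v^2$ closely enough in $C^3$ (Appendix A.3).

**Copy and Reverse tasks.** The prompt has `<bos>` at position 1 and input tokens at positions $2,\dots,n$. A separator follows, and then the answer. Training uses all $2\le n\le L$ and all $n-1$ output steps.

The separator and the answer tokens carry a second flag. The first layer averages both flags. If $m$ tokens with the second flag occur up to position $t$, both features at $t$ are the unit vector along

$$(1,\ 1/t,\ \text{second flag},\ m/t).$$

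At position $t=n+m$, the target is $j=m+1$ for Copy and $j=n+1-m$ for Reverse. The head attends over its entire past.

## 4 What Does Gradient Descent Learn?

### 4.1 The trained head is relative and reaches twice the training length

Let $U_\infty$ be the matrix of least norm that ranks the target at least as high as every other key at all lengths and has $-\partial_v^2F_{U_\infty}(0,0)=1$. Appendix A.2 shows that it exists and is unique. Call the features *sink-free* if $F_{U_\infty}(0,1/j)<F_{U_\infty}(0,0)$ for every $j\ge1$.

> **Theorem 1 (Learned Relative Encoding).** Fix features that represent the offset $k$, and train as in Section 3. There are constants $\alpha\in[-\frac12,\frac12]$ and $j_0$, and a scale $M=\Theta(\log L)$, such that the following hold as $L\to\infty$. Put
> $$s_*=1+(2|\alpha|)^{-1/2}\in[2,\infty].$$
>
> 1. For fixed $s>0$, a fixed integer $r\le k$, and $t=\lfloor sL\rfloor$,
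> $$\frac1M\log\frac{p_t(t-k+r)}{p_t(t-k)}\longrightarrow-\frac{r^2-2r\alpha(1-s)^2}{s^4}.$$
> 2. For fixed $s<s_*$, uniformly over $k<t\le sL$,
> $$\sum_{j\ge j_0,\ j\ne t-k}p_t(j)=o\big(p_t(t-k)\big).$$
> If the features are sink-free, then $p_t(t-k)\to1$ uniformly over this range.
> 3. For fixed $s>s_*$ and $t=\lfloor sL\rfloor$, we have $p_t(t-k)\to0$.

The proof is in Appendix A.2. At lengths $L+o(L)$, part 1 gives the bias $-Mr^2$, a function of relative distance alone. Absolute position enters only through the slowly varying ratio $t/L$.

The first claim of part 2, for $s<2$, also holds for features that change with $L$, provided their $C^4$ norms and $\|W^*\|$ stay bounded. Since $\mathcal R$ is convex in $W$, this covers every stationary point of a jointly trained network whose features obey those bounds.

### 4.2 The factor two is optimal

> **Corollary 2 (Sharp Threshold).** Let $\phi(u)=\psi(u)=(1,bu)/\sqrt{1+b^2u^2}$, with $b>0$ fixed. These features represent every offset and are sink-free. For $b=1$ and every $k\ge1$,
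> $$s_*=1+\sqrt{\frac{\sqrt2+\sqrt5}{2\sqrt2}}\approx2.136.$$
> As $b\to\infty$, $s_*\to2$.

The proof is in Appendix A.3. In this model an exact solution exists at all lengths, but training does not find it. Weight decay moves the peak as far toward the query as the short inputs allow. The head cancels this displacement only near length $L$.

## 5 Does the Head Also Learn to Copy and Reverse?

In these two tasks the distance to the target depends on the input length, so no fixed offset solves them.

> **Theorem 3 (Copy and Reverse).** Use the features and training of Section 3. Put
> $$N_*=\frac{2\sqrt2-1}{1+\rho},$$
> where $\rho=16/97$ for Copy and $\rho=1/17$ for Reverse. Thus $N_*\approx1.570$ for Copy and $N_*\approx1.727$ for Reverse. As $L\to\infty$:
>
> 1. For fixed $N<N_*$, the attention on the target tends to 1, uniformly over all $n\le NL$ and all output steps. For large $L$, greedy decoding is therefore exact on every such input, including inputs with repeated tokens.
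> 2. For fixed $N>N_*$ and $n=\lfloor NL\rfloor$, the attention on the target tends to 0 at the step that should emit the first input token. For large $L$, greedy decoding fails on every such input with distinct tokens.

The proof is in Appendix A.4. The pointing error is now a polynomial in two variables, and a double root no longer determines it. A second-order expansion of the loss fixes the remaining coefficient, which is $\rho$.

## 6 Does an Absolute Embedding Help?

Append the one-hot vector of each position to its query and key features. This models learned absolute embeddings. The new class contains every head of the old one.

> **Proposition 4 (Absolute Embeddings).** With these enlarged features and the same training on the offset task,
> $$p_t(t-k)\le\frac{1+o(1)}{t-L}\qquad\text{uniformly over }t>L+k.$$

The proof is in Appendix A.5. The one-hot coordinates fit the data with norm $O(\sqrt L\log L)$, whereas the NoPE coordinates need norm of order $L^4\log L$. The part of the head that could extrapolate therefore stays too small to matter.

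## 7 Discussion

**Extrapolation by a ratio.** In Corollary 2 and Theorem 3, the usable length is a fixed multiple of the training length, and accuracy collapses beyond it. This agrees qualitatively with the experiments of Kazemnejad et al. (2023). We do not claim that our constants predict the behavior of their models.

**Two ways to fail.** Theorem 1 separates a drift of the local peak from capture by an early token. Drift cannot cause failure before $(2-o(1))L$. Capture depends on the global shape of the features, and the sink-free condition rules it out.

**What weight decay selects.** The limiting matrix $U_\infty$ ranks the target weakly first at all lengths. The trained matrix converges to it in direction and can still fail at a finite multiple of $L$. The failure comes from corrections of relative size $1/L$ and $1/L^2$, which the limiting direction does not show.

## 8 Related Work

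**Position in NoPE models.** Haviv et al. (2022) found positional information in causal models trained without an encoding. Chi et al. (2023) related it to the variance of attention outputs. Kazemnejad et al. (2023) gave the constructions and the empirical evidence that motivate this paper. These works do not determine the function selected by training.

**Guarantees without gradient descent.** X. Huang et al. (2025) analyze an idealized inference procedure. Izzo et al. (2025) and Yang et al. (2026) study the training length needed to identify a model at all lengths. Han et al. (2026) study which positional patterns a single head can realize and transfer. Our question is how far a particular trained solution extends.

**Training attention.** The closest work is Singh et al. (2026). They use implicit bias on a fixed-offset task to explain why rotary encodings extrapolate while learned absolute encodings do not. Proposition 4 is in the same spirit, with the difference that the extrapolating NoPE solution remains available to the model.

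Nichani et al. (2024) and Wang et al. (2024) analyze gradient descent with explicit position vectors. Y. Huang et al. (2025) prove length generalization for chain-of-thought state tracking, where the relevant tokens are found by content. We use the convex view of attention training from Li et al. (2024) and the link between attention and margins from Tarzanagh et al. (2023).

To our knowledge, no earlier result shows that gradient descent learns a positional rule from the causal mask alone and also locates the length at which that rule fails.

## 9 Conclusion

For a head trained on a fixed NoPE position signal, we determined the learned rule and its range. On offset tasks the rule is a relative bias whose peak stays correct up to twice the training length. On copying and reversing, the simplest normalized features give explicit sharp thresholds.

## Limitations

We analyze one head whose logits depend on position features and not on token identity. The first layer is fixed, apart from the remark after Theorem 1, and features that rescale with $L$ are not covered. Training tokens are distinct, and the stopping token is not learned.

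The weight decay is very small and the polynomial running time is large. Some polynomial smallness is necessary, since equation (1) below shows that a confident offset head needs norm $\Omega(L^4)$. For general features we do not exclude capture by early tokens. We prove nothing about T5's bias, ALiBi, Rotary or sinusoidal embeddings.

## References

- Chi, Fan, Chen, Rudnicky and Ramadge (2023). Latent positional information is in the self-attention variance of Transformer language models without positional embeddings. ACL.
- Han, Chai and Wang (2026). A positional realizability theory of length generalization in single-head attention. arXiv:2610.41218.
- Haviv, Ram, Press, Izsak and Levy (2022). Transformer language models without positional encodings still learn positional information. Findings of EMNLP.
- X. Huang, Yang, Bhattamishra, Sarrof, Krebs, Zhou, Nakkiran and Hahn (2025). A formal framework for understanding length generalization in Transformers. ICLR.
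- Y. Huang, Wen, Singh, Chi and Chen (2025). Transformers provably learn chain-of-thought reasoning with length generalization. NeurIPS.
- Izzo, Nichani and Lee (2025). Quantitative bounds for length generalization in Transformers. arXiv:2510.27015.
- Kazemnejad, Padhi, Natesan Ramamurthy, Das and Reddy (2023). The impact of positional encoding on length generalization in Transformers. NeurIPS.
- Li, Huang, Ildiz, Rawat and Oymak (2024). Mechanics of next token prediction with self-attention. AISTATS.
- Merrill and Sabharwal (2024). The expressive power of Transformers with chain of thought. ICLR.
- Nichani, Damian and Lee (2024). How Transformers learn causal structure with gradient descent. ICML.
- Rakhlin, Shamir and Sridharan (2012). Making gradient descent optimal for strongly convex stochastic optimization. ICML.
- Singh, Mishra and Raut (2026). Relative positions generalize, absolute positions memorize. arXiv:2607.18759.
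- Tarzanagh, Li, Thrampoulidis and Oymak (2023). Transformers as support vector machines. arXiv:2308.16898.
- Wang, Wei, Hsu and Lee (2024). Transformers provably learn sparse token selection while fully-connected nets cannot. ICML.
- Yang, Bergsträßer, Zetzsche, Chiang and Lin (2026). Length generalization bounds for Transformers. arXiv:2603.02238.

## A Proofs

### A.1 Preliminaries

Throughout, $L$ is large, and $c,C$ are positive constants independent of $L$. We write $f\asymp g$ when $cg\le f\le Cg$. The *gap* of a key is the target's logit minus that key's logit. The loss of a query is $\log(1+\sum e^{-\mathrm{gap}})$, where the sum runs over the other keys.

**Optimization.** The features are bounded, so $\mathcal R$ is $\lambda$-strongly convex with an $O(1)$-Lipschitz gradient. Its minimizer has polynomial norm because $\mathcal R(0)=O(\log L)$. Gradient descent contracts the distance to the minimizer by a factor $1-c\lambda$ per step. The trained head is thus within $1/L$ of it.

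For SGD, use step size $1/(\lambda i)$ at step $i$. The iterates have norm $O(1/\lambda)$, so the stochastic gradients are bounded by a constant $C$. The expected squared distance to the minimizer is then at most $4C^2/(\lambda^2i)$ (Rakhlin et al., 2012, Lemma 1).

A distance of $1/L$ changes every logit, at every length, by $O(1/L)$. From now on, $W$ denotes the exact minimizer.

**Lemma 5 (Fitting).** Suppose some matrix of norm $O(L^4)$ has all training gaps at least 1. Then $\|W\|=O(L^4\log L)$, every training query has loss at most $L^{-c}$, and every training gap is at least $c\log L$.

*Proof.* Multiply that matrix by $(a+1)\log L$. Its loss becomes $O(L^{-a})$, so $\mathcal R(W)=O(L^{8-a}\log^2L)$. This bounds the norm. There are at most $L^2$ training queries and $a>10$, which gives the other two claims. ∎

**Lemma 6 (Balance).** Suppose $M\asymp\log L$, $\|W\|\asymp\kappa$ and $\mathcal L(W)\ge(1-o(1))\Lambda$. Suppose also that a matrix $V$ satisfies

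$$\|V\|^2\le\|W\|^2+O(L^{-1/4}\kappa^2),\qquad \mathcal L\big((1+\theta/M)V\big)\le(e^{-\theta}+o(1))\Lambda\quad(\theta=\pm1).$$

Then $\lambda\kappa^2\asymp M\Lambda$.

*Proof.* Use $\mathcal R(W)\le\mathcal R((1+\theta/M)V)$. For $\theta=-1$ this gives $c\lambda\kappa^2/M\le(e+o(1))\Lambda$. For $\theta=1$ it gives $(1-e^{-1}-o(1))\Lambda\le C\lambda\kappa^2/M$. ∎

We also use the following fact. If probability measures $\pi$ converge, with all moments, to a law with a density, then their Gram matrices on polynomials of degree at most 2 converge to a positive definite matrix. Hence $\mathbb E_\pi f^2$ is comparable to the squared norm of the coefficients of $f$.

### A.2 Proof of Theorem 1

**Step 1: The logits near the target.** For a matrix $Y$, put $G(u)=\partial_vF_Y(u,u)$ and define the linear functionals

$$c_0=G(0),\qquad c_1=G'(0),\qquad c_2=\tfrac12G''(0),\qquad \kappa=-\partial_v^2F_Y(0,0).$$

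Each is $O(\|Y\|)$. Let

$$P_Y(t)=\kappa k-c_0t^2-c_1t-c_2,$$

and let $\Delta_Y(t,r)$ be the gap of the key $t-k+r$. For $t$ above a constant, $r\le k$ and $1\le|r|\le t/4$, we claim that

$$\Delta_Y(t,r)=\frac{\kappa r^2-2rP_Y(t)}{2t^4}+O\!\left(\frac{|r|^3(\|Y\|+|P_Y(t)|)}{t^5}\right).\tag{1}$$

To see this, put $u=1/t$ and $v=1/(t-\ell)$, with $0\le\ell\le t/2$. Then $v-u=\ell u^2+O(\ell^2u^3)$. Taylor's theorem gives

$$F_Y(u,v)-F_Y(u,u)=G(u)(v-u)-\tfrac\kappa2(v-u)^2+O\big(\|Y\|u(v-u)^2\big).$$

Subtract the case $\ell=k-r$ from the case $\ell=k$. Then substitute $t^2G(u)=c_0t^2+c_1t+c_2+O(\|Y\|/t)$. This proves (1).

If both $\Delta_Y(t,\pm1)\ge0$, then (1) first gives $P_Y(t)=O(\|Y\|)$ and then

$$|P_Y(t)|\le\kappa/2+O(\|Y\|/t).\tag{2}$$

Apply this to $W^*$ as $t\to\infty$. We get $c_0(W^*)=c_1(W^*)=0$. Adding its two neighboring gaps gives $\kappa^*:=\kappa(W^*)\ge2$.

The matrices with $\kappa=1$ and nonnegative gaps at all lengths form a closed convex set. It contains $W^*/\kappa^*$. So its element $U_\infty$ of least norm exists and is unique.

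**Step 2: Two correction directions.** We need bounded matrices $B_0,B_1$ with $(c_0,c_1)$ equal to $(1,0)$ and $(0,1)$, respectively.

Let $y=W^{*\top}\psi'(0)$. The equations $c_0(W^*)=c_1(W^*)=0$ say that $\langle y,\phi(0)\rangle=0$ and $\langle y,\phi'(0)\rangle=\kappa^*$. Since $\kappa^*\ge2$, both $|\psi'(0)|$ and $|\phi(0)|$ are bounded below. Take

$$B_1=\frac{\psi'(0)y^\top}{\kappa^*|\psi'(0)|^2}.$$

For $B_0$, take $\psi'(0)\phi(0)^\top/(|\psi'(0)|^2|\phi(0)|^2)$ and subtract the multiple of $B_1$ that makes $c_1$ zero.

**Step 3: The scale of the minimizer.** For the key $j=t-k+r$, write $\delta=1/j-1/(t-k)$. Then $|\delta|\ge|r|/t^2$. So $L^4W^*$ has all training gaps at least 1, and Lemma 5 applies.

From now on, $\kappa$ means $\kappa(W)$. Adding the two neighboring gaps at $t=L$ gives

$$\kappa L^{-4}+O(\|W\|L^{-5})\ge c\log L.$$

Therefore $\kappa\asymp\|W\|\asymp L^4\log L$. Put

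$$M=\frac{\kappa}{2L^4},\qquad \Lambda=\frac{e^{-M}}{2M}.$$

Call a matrix $U$ *admissible* if $\kappa(U)=\kappa$, $\|U\|=O(\kappa)$ and all its training gaps are nonnegative. Both $W$ and $\kappa U_\infty$ are admissible. For such a matrix, write

$$P_U(t)=\kappa E(t/L),\qquad E(s)=\alpha_U+\beta s+\gamma s^2.$$

Here $\alpha_U=k-c_2(U)/\kappa$ is bounded. Applying (2) at $t=L$ and $t=\lfloor L/2\rfloor$ shows that $\beta,\gamma$ are bounded. Applying it at $t=\lceil\sqrt L\rceil$ gives

$$|\alpha_U|\le\tfrac12+O(L^{-1/2}).\tag{3}$$

**Step 4: A competitor with a double root.** For admissible $U$ and $\varepsilon=L^{-1/4}$, define

$$\widetilde U=U+\frac\kappa L(\beta+2\alpha_U)B_1+\frac\kappa{L^2}(\gamma-\alpha_U)B_0,\qquad V=\widetilde U+\varepsilon\kappa W^*.$$

Then $\|V-U\|=O(\varepsilon\kappa)$. With $s=t/L\le1$, we also have

$$\kappa(\widetilde U)=\kappa(1+O(1/L)),\qquad P_{\widetilde U}(t)=\kappa\big(\alpha_U(1-s)^2+O(1/L)\big).$$

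We claim that

$$\mathcal L\big((1+\theta/M)V\big)\le(e^{-\theta}+o(1))\Lambda\qquad(\theta=-1,0,1).\tag{4}$$

Since $c_0(B_1)=0$, we have $|\partial_vF_{B_1}(u,v)|\le C(u+v)$. Also $|\partial_vF_{B_0}|\le C$. Integrating between the target and the key gives

$$|\Delta_{\widetilde U}-\Delta_U|\le\frac{C\kappa}L|\delta|\left(\frac1t+|\delta|\right)\le\frac{C\kappa\delta^2}L\left(1+\frac t{|r|}\right).$$

The term $\varepsilon\kappa W^*$ adds at least $\varepsilon\kappa\delta^2$ to each gap. Fix a sufficiently small constant $c'>0$, and split the keys into two groups.

*Keys with $t/|r|\le c'\varepsilon L$.* The added term dominates the perturbation, and $\Delta_U\ge0$. Hence

$$\Delta_V\ge\tfrac12\varepsilon\kappa\,r^2/t^4\ge cM/\varepsilon.$$

Together these keys contribute $o(\Lambda)$ to the loss.

*The remaining keys.* Here $s>c'\varepsilon$ and $|r|/t=O(L^{-3/4})$. Equations (1) and (3) give

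$$\Delta_V\ge\Delta_{\widetilde U}\ge Mr^2s^{-4}\big(1-(1-s)^2-O(L^{-1/2})\big).$$

We have $1-(1-s)^2=s(2-s)$ and $s^{-3}(2-s)\ge1+4(1-s)$. Therefore

$$\Delta_V\ge Mr^2\big(1+4(1-s)\big)\big(1-O(L^{-1/4})\big).$$

Sum $e^{-\Delta_V}$ over $r\ne0$ and average over $t$. The result is at most $(2+o(1))e^{-M}/(4M)$. Scaling $V$ by $1+\theta/M$ replaces $M$ by $M+\theta$ in these bounds. This proves (4).

**Step 5: The minimizer has a double root in the limit.** Let $E$ now be the polynomial of $W$. Let $\pi$ be the distribution on $L/2\le t\le L$ with weights proportional to $e^{-Ms^{-4}}$. Under $\pi$, the variable $\xi=M(1-s)$ converges, with all moments, to an exponential variable of rate 4. This follows from $M/L\to0$ and $s^{-4}\ge1+4(1-s)$.

By (1), the two neighboring gaps are $Ms^{-4}(1\mp2E(s))+O(M/L)$. By Lemma 5, we may use $\log(1+x)\ge(1-o(1))x$ in each loss term. Since $\cosh x\ge1+x^2/2$, we obtain

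$$\mathcal L(W)\ge(1-o(1))\Lambda\big(1+2\,\mathbb E_\pi(ME)^2\big).\tag{5}$$

Take $U=W$ in Step 4. Lemma 6 gives $\lambda\kappa^2\asymp M\Lambda$. Optimality of $W$ then gives

$$\mathcal L(W)\le\mathcal L(V)+O(\varepsilon\lambda\kappa^2)\le(1+o(1))\Lambda.$$

By (5), $\mathbb E_\pi(ME)^2\to0$. Thus the coefficients of $\xi\mapsto ME(1-\xi/M)$ tend to zero. In particular, $E(1)\to0$ and $E'(1)\to0$. Since $E$ is quadratic,

$$E(s)=\alpha_W(1-s)^2+o(1)\quad\text{uniformly on bounded intervals}.\tag{6}$$

**Step 6: Identifying the limit.** Now take $U=\kappa U_\infty$ in Step 4. Optimality of $W$, together with (4) and (5), gives

$$\|W\|^2\le\kappa^2\big(\|U_\infty\|^2+o(1)\big)+o(\Lambda/\lambda).$$

The last term is $o(\kappa^2)$ by Lemma 6. Every limit point of $W/\kappa$ lies in the convex set defining $U_\infty$. By uniqueness, $W/\kappa\to U_\infty$. Hence

$$\alpha_W\to\alpha:=k-c_2(U_\infty),$$

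and $|\alpha|\le1/2$ by (3).

**Step 7: New lengths.** Equations (1) and (6) prove part 1. If $s>s_*$, then $|\alpha|(1-s)^2>1/2$. One neighboring gap is then at most $-cM$, which proves part 3.

For part 2, Lemma 5 covers $t\le L$. For $L\le t\le sL$ with $s<s_*$, both neighboring gaps are at least $cM$. Since $\|W\|=O(\kappa)$,

$$\partial_v^2F_W(u,v)\le-\kappa+C\kappa(u+v).$$

So $F_W(u,\cdot)$ is concave on $[0,1/j_0]$ for $u\le1/j_0$, where $j_0$ is a suitable constant.

By concavity, a key $j\ge j_0$ at displacement $r<0$ has gap at least $cM|r|$. Each of the $k$ keys with $r>0$ has gap at least $cM$. Summing gives the first claim of part 2.

Finally, the gap of a fixed key $j<j_0$ is

$$\kappa\big(F_{U_\infty}(0,0)-F_{U_\infty}(0,1/j)+o(1)\big).$$

For sink-free features this tends to infinity, which gives the second claim. ∎

For $s<2$, the first claim of part 2 uses (3) and (6) but not Step 6. Its constants depend only on $s$, $k$, $a$, the $C^4$ norms and $\|W^*\|$. This proves the uniformity remark in Section 4.1.

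### A.3 Representable features and the proof of Corollary 2

**Features that approximate polynomials.** The polynomial $2uv-(1-ku)v^2$ has gap

$$(1-ku)\delta^2\ge\delta^2/(k+1),$$

and it has $c_0=c_1=0$. If the four functions in Section 3 are approximated within $\epsilon$ in $C^3$, this polynomial is realized with an error function $H$ of size $O(\epsilon)$ in $C^3$.

Subtract $O(\epsilon)$ multiples of the approximants to $v$ and $uv$ so that $c_0(H)=c_1(H)=0$. Then

$$|\partial_vH(u,v)|\le C\epsilon(u^2+|v-u|).$$

Since $u^2\le|\delta|$, each gap changes by $O(\epsilon\delta^2)$. For small $\epsilon$, rescaling gives a matrix $W^*$.

**Normalized features.** The feature at position $t$ is the unit vector along $(t,b)$. Let $\vartheta_j=\arctan(b/j)$. The linear map $(t,b)\mapsto(t-k,b)$ has gaps

$$\frac{|(t-k,b)|}{|(t,b)|}\big(1-\cos(\vartheta_j-\vartheta_{t-k})\big)\ge c\delta^2.$$

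So these features represent the offset.

By (2), a matrix with nonnegative gaps at all lengths has $c_0=c_1=0$. Direct differentiation gives

$$c_0=bU_{21},\qquad c_1=b^2(U_{22}-U_{11}),\qquad \kappa=b^2U_{11}.$$

The candidates for $U_\infty$ therefore have the form

$$U=b^{-2}\begin{pmatrix}1&(\alpha-k)/b\\0&1\end{pmatrix}.$$

Such a matrix has $c_2=k-\alpha$ and points at the real position $t-k+\alpha$.

The angular bisector of the keys $j$ and $j+1$ points at $j+\omega_j$, where

$$\omega_j=\frac{|(j,b)|}{|(j,b)|+|(j+1,b)|}<\frac12,\qquad \omega_j\to\frac12.\tag{7}$$

All gaps are thus nonnegative exactly when $-1/2\le\alpha\le\min_j\omega_j$. Since $k\ge1$, the norm is least at $\alpha=\min_j\omega_j$.

For $b=1$, the sequence $\omega_j$ is increasing. So $\alpha=\sqrt2/(\sqrt2+\sqrt5)$, which gives the stated threshold. As $b\to\infty$, $\omega_j\to1/2$ uniformly in $j$, and so $s_*\to2$.

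Finally, $F_{U_\infty}(0,v)=b^{-2}(1+b^2v^2)^{-1/2}$ has its unique maximum at $v=0$. The features are sink-free. ∎

### A.4 Proof of Theorem 3

We first restrict attention to the prompt keys $1,\dots,n$ and let $W$ minimize that objective. Step 6 removes the restriction.

**Step 1: Exact gaps.** Index the queries by $(j,n)$, where $j$ is the target and $2\le j\le n$. The query feature is $h/T$, with $h=(t,1,t,m)$ and $T=|h|\asymp n$.

Prompt keys lie in the first two coordinates and point along $(i,1)$. So only the first two coordinates $z_1,z_2$ of $Wh$ matter. They can be arbitrary affine functions of $(j,n)$. Put $D=z_1-jz_2$.

Use $\omega_i$ from (7) with $b=1$. In particular, $\omega_2=\sqrt2-1$ and $\omega_i=\frac12+O(1/i)$. The difference of consecutive unit keys is orthogonal to their bisector. It therefore equals $w_i(-1,i+\omega_i)$, where

$$w_i=\int_i^{i+1}(1+x^2)^{-3/2}\,dx=i^{-3}(1+O(1/i)).$$

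Hence

$$\operatorname{logit}(i)-\operatorname{logit}(i+1)=\frac{w_i}{T}\big((i-j+\omega_i)z_2-D\big).\tag{8}$$

The choice $z_1=CL^4j$, $z_2=CL^4$ satisfies the hypothesis of Lemma 5. Thus all training gaps of $W$ are positive. For $j<n$, this gives $z_2>0$ and

$$-(1-\omega_{j-1})z_2<D<\omega_jz_2.\tag{9}$$

**Step 2: Rescaling.** Put $J=j/L$ and $N=n/L$. Write $z_2=\kappa+b_1j+b_2n$, and let $Z$ be its maximum over training pairs with $j<n$.

By (9), $|D|\le Z$ on a grid filling the triangle $0\le J\le N\le1$. Its coefficients as a polynomial in $(J,N)$ are therefore $O(Z)$. Those of $J^2$ and $JN$ are $-b_1L^2$ and $-b_2L^2$. It follows that $Z=\kappa(1+O(1/L))$, and

$$z_2=\kappa(1+O(N/L)),\qquad D=\kappa E(J,N).$$

Here $E$ has bounded coefficients and belongs to

$$\mathcal E=\operatorname{span}\{1,J,N,J^2,JN\}.$$

Conversely, each $\kappa>0$ and $E\in\mathcal E$ determine $z_1,z_2$.

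Put $\alpha=E(0,0)$. Applying (9) at $j=\lceil\sqrt L\rceil$, $n=j+1$ gives $|\alpha|\le\frac12+O(L^{-1/2})$.

The least squared norm of a row computing $f_1t+f_2+f_3m$ from $h$ is $f_1^2/2+f_2^2+f_3^2$. We have $j=m+1$ for Copy and $j=t-2m+1$ for Reverse. Thus the least-norm matrix with given $\kappa$ and bounded $E$, and in particular the minimizer, satisfies

$$\|W\|^2=\kappa^2\big(\nu+(1+\alpha)^2+O(1/L)\big),\tag{10}$$

where $\nu=2$ for Copy and $\nu=11/2$ for Reverse.

We also have $T=L\tau(J,N)+O(1)$, where

$$\tau^2=\begin{cases}2(N+J)^2+J^2&\text{for Copy},\\ 2(2N-J)^2+(N-J)^2&\text{for Reverse}.\end{cases}$$

Define

$$M=\frac{\kappa}{2L^4\tau(1,1)},\qquad \mu=\frac{\tau(1,1)}{J^3\tau(J,N)}.$$

For $J$ bounded away from zero, (8) shows that the neighboring gaps are

$$M\mu(1\mp2E)+O(M/L).\tag{11}$$

Lemma 5 now gives $M\asymp\log L$.

On the training triangle, $J\tau(J,N)\le\tau(1,1)$, and so $\mu\ge J^{-2}$. For Copy this follows from monotonicity. For Reverse it suffices to take $N=1$. With $y=1-J$, the inequality then reads $2(1-y^2)^2+y^2(1-y)^2\le2$, which holds on $[0,1]$.

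**Step 3: The distribution of the loss.** Put

$$X=1-N,\qquad Y=N-J,\qquad \xi=MX,\qquad \eta=MY.$$

In these coordinates, $\mathcal E$ consists of the polynomials

$$d_0+d_1X+d_2Y+(X+Y)(xX+yY).\tag{12}$$

Near $(J,N)=(1,1)$, differentiation gives

$$\mu=1+4X+\zeta Y+O(X^2+Y^2),$$

where $\zeta=32/9$ for Copy and $\zeta=2$ for Reverse.

Fix a small constant $J_1>0$, specified in Step 4. Let $\pi$ be the distribution on training pairs with $J\ge J_1$ and $j<n$ whose weights are proportional to $e^{-M\mu}$. Let $\Lambda$ be twice the sum of $e^{-M\mu}$ over these pairs, divided by the total number of training pairs.

We have $M(\mu-1)\ge2(\xi+\eta)$, and the mesh $M/L$ tends to zero. Hence $\Lambda\asymp e^{-M}/M^2$. Under $\pi$, the pair $(\xi,\eta)$ converges, with all moments, to independent exponential variables of rates 4 and $\zeta$.

Under this limit law, minimize the second moment of

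$$\text{affine}(\xi,\eta)+(\xi+\eta)(\xi+y\eta).$$

After the affine functions are projected out, the monomials $\xi^2,\xi\eta,\eta^2$ are mutually orthogonal. Their squared norms are $4/4^4$, $1/(16\zeta^2)$ and $4/\zeta^4$. So the quantity to minimize over $y$ is

$$\frac4{4^4}+\frac{(1+y)^2}{16\zeta^2}+\frac{4y^2}{\zeta^4}.$$

Its unique minimum is at

$$y=-\rho,\qquad \rho=\frac{\zeta^2}{\zeta^2+64}.$$

These are the values of $\rho$ in the theorem. Call the minimizing polynomial $Q$ and its second moment $\sigma^2$. Put

$$q_\infty=(X+Y)(X-\rho Y)=(1-J)\big(1-N-\rho(N-J)\big).$$

**Step 4: A competitor.** Let $q\in\mathcal E$ be the multiple of $Q(MX,MY)$ that equals 1 at $J=N=0$. Its coefficients differ from those of $q_\infty$ by $O(1/M)$. Moreover,

$$M^2q=(1+O(1/M))Q(\xi,\eta),\qquad |q-q_\infty|\le CN/M$$

on the training triangle. Let $V$ be the least-norm matrix with the same $\kappa$ as $W$ and with error polynomial $E_V=-q/2$.

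On the triangle, $-\rho\le q_\infty\le1-N$ and $|q_\infty|\le(1-J)^2$. Thus

$$-\tfrac12+\tfrac N4\le E_V\le0.1.$$

By (8), each neighboring gap of $V$ is at least $cMJ^{-3}$. Choose $J_1$ so that $cJ_1^{-3}\ge2$. Pairs with $J<J_1$ then contribute $O(e^{-2M})$ to the loss.

Again by (8), each further step away from the target lowers the logit by at least $cM$. So keys beyond the neighbors multiply the loss bound by only $1+O(L^{-c})$.

For $J\ge J_1$, we have

$$M\mu(1-2|E_V|)\ge MJ^{-2}\big(1-(1-J)^2\big)-C\ge M+\xi+\eta-C.\tag{13}$$

In particular, the edge pairs with $j=n$ contribute $O(M\Lambda/L)$.

For the other pairs, (11) gives the factor $\cosh(2M\mu E_V)$. The inequality $\cosh x-1\le x^2e^{|x|}/2$ and (13) justify dominated convergence in its second-order expansion. We obtain

$$\mathcal L(V)\le\Lambda\left(1+\frac{\sigma^2/2+o(1)}{M^2}\right).\tag{14}$$

The same bounds give $\mathcal L((1+\theta/M)V)\le(e^{-\theta}+o(1))\Lambda$ for $\theta=\pm1$.

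**Step 5: The minimizer and its threshold.** As in (5), Lemma 5 and (11) give

$$\mathcal L(W)\ge(1-O(L^{-c}))\Lambda\left(1+\frac2{M^2}\mathbb E_\pi(M^2E)^2\right).\tag{15}$$

By (10) and the lower bound on $\alpha$,

$$\|W\|^2-\|V\|^2\ge\kappa^2\big((\alpha+\tfrac12)_+-O(L^{-1/2})\big).$$

Lemma 6 applies and gives $\lambda\kappa^2\asymp M\Lambda$. Combining $\mathcal R(W)\le\mathcal R(V)$ with (14) and (15) yields

$$cM^3(\alpha+\tfrac12)_++(2-o(1))\,\mathbb E_\pi(M^2E)^2\le\sigma^2/2+o(1).$$

Thus $\alpha\to-1/2$, and $M^2E$ has bounded coefficients in $(\xi,\eta)$. In the form (12), this means that $d_0,d_1,d_2\to0$. Consequently $x=\alpha-d_0-d_1\to-1/2$.

Every limit point of $M^2E$ has second moment at most $\sigma^2/4$ under the limit law. By uniqueness of $Q$, it equals $-Q/2$. Therefore, coefficient by coefficient,

$$E\longrightarrow E_\infty=\tfrac12(1-J)\big(N-1+\rho(N-J)\big).$$

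Now let $N\ge1$. For $0\le J\le1$,

$$0\le E_\infty\le\tfrac12\big((1+\rho)N-1\big),$$

with equality on the right at $J=0$. For $1\le J\le N$, the function $E_\infty$ decreases in $J$ from $0$ to $-(N-1)^2/2$.

The upper bound above equals $\omega_2$ exactly at $N=N_*$. Also $N_*<2$. So if $N$ ranges over $[1,N']$ for a fixed $N'<N_*$, then

$$-\tfrac12+c\le E\le\omega_2-c.$$

By (8), each step away from the target lowers the logit by at least $cM$. The target's attention tends to 1 uniformly. Lemma 5 covers $N\le1$.

If $N>N_*$, take $j=2$. Then $E\ge\omega_2+c$, and (8) shows that key 3 beats the target by at least $c\kappa/L$. The target's attention tends to 0.

**Step 6: Restoring the other keys.** The restricted minimizer has zero third and fourth rows. A separator or answer key sits at a position $t'\ge3$. Its projection onto the first two coordinates therefore has length at most $\sqrt{10/19}$.

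On training queries and throughout the success range, $z_2>0$ and $z_1/z_2\in[j-1,j+1]$. For the training pairs with $j=n$, this follows from the adjacent pair $j=n-1$ and the bounded coefficients of $E$, or from the bound on $\alpha$ when $n=2$. Since $j\ge2$, the cosine between the query vector and its target key is at least $3/\sqrt{10}$.

We have $3/\sqrt{10}>\sqrt{10/19}$, and the query vector has length at least $c\kappa/L\ge cL^3$. Every restored key thus has gap at least $cL^3$.

The full objective is everywhere at least the restricted objective. At the restricted minimizer, they differ by $O(Le^{-cL^3})$. By strong convexity, the two minimizers are within $1/L$ of each other. Hence the conclusions of Step 5 hold for the full causal head.

Attention above $1/2$ on the target makes the greedy output correct for any tokens. In the failure case with distinct input tokens, either an earlier output was already wrong or the token at position 3 is more probable than the correct token. ∎

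### A.5 Proof of Proposition 4

Let $\mathbf 1_t$ be the one-hot vector of position $t$. The matrix

$$(a+1)\log L\sum_{t=k+1}^L\mathbf 1_{t-k}\mathbf 1_t^\top$$

has loss at most $L^{-a}$ and norm $O(\sqrt L\log L)$. Hence $\|W\|=O(\sqrt L\log L)$.

Rows and columns for one-hot positions above $L$ receive no gradient from the loss, so they are zero. For $L<j\le t$, the logit is therefore $\langle W_0\phi(1/t),\psi(1/j)\rangle$, where $W_0$ is the block acting on the original features.

These logits differ from one another by $O(\|W\|/L)=o(1)$. When $t>L+k$, the target is one of these $t-L$ keys. Its attention is at most $(1+o(1))/(t-L)$. ∎
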